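# Convex subfunctions for convex finite-max functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free $\mathcal{VU}$-algorithm of Hare, Planiden and Sagastizábal is designed for a convex function given as the maximum of finitely many smooth subfunctions with affinely independent active gradients. The subfunctions need not be convex. We ask whether they can be replaced by convex ones, and we determine how much smoothness this costs. On any bounded set they can be replaced, one for one and with the same active sets and active gradients, by convex functions whose gradients have modulus of continuity $t\log(1/t)$. This modulus is optimal, even for $\mathcal C^\infty$ subfunctions on the plane and even if any finite number of replacements is allowed. For real-analytic subfunctions the logarithm disappears, but two polynomials of degree at most four already rule out $\mathcal C^2$ replacements. Both obstructions occur at nondegenerate minimizers. Without affine independence, there may be no differentiable replacements at all.

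## 1 Introduction

This paper concerns convex functions of the form
$$f(x)=\max_{i=1,\dots,m}f_i(x),\qquad x\in\mathbb R^n, \tag{1}$$
whose subfunctions $f_i$ are smooth. Hare, Planiden and Sagastizábal [10] call these *convex finite-max functions* and adapt the $\mathcal{VU}$-algorithm [14] to minimize them from the values of the subfunctions. They require the active gradients to be affinely independent at every point, and they require convexity of $f$ alone. Each $f_i$ may be nonconvex outside the region where it is active.

Many other methods for (1) are analyzed under the hypothesis that every subfunction is convex. Examples are the gradient-mapping schemes of [16, Section 2.3], the ball-oracle method of [5] and survey descent [9]. It is natural to ask whether the two hypotheses describe the same objective functions.

> *Is every convex finite-max function the maximum of finitely many smooth convex functions?*

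To our knowledge, this question has not been studied. The answer depends on what is meant by smooth, as the table shows. Each positive statement holds on every bounded set and uses exactly $m$ convex functions. Each negative statement holds on every neighbourhood of one point and allows any finite number of convex functions.

| Given subfunctions | Active gradients | Convex subfunctions can always have | In general they cannot have |
|---|---|---|---|
| any class from $\mathcal C^{1+}$ to $\mathcal C^\infty$ | affinely independent | gradients with modulus $t\log(1/t)$ (Theorem 4.1) | any better modulus (Theorem 5.2) |
| real analytic or polynomial | affinely independent | Lipschitz gradients (Theorem 4.1) | continuous Hessians (Theorem 5.1) |
| $\mathcal C^\infty$ | unrestricted | | gradients everywhere (Theorem 5.3) |

In particular, the class treated in [10] contains functions that are not, even near their minimizer, finite maxima of convex functions with Lipschitz gradients. The discrepancy is exactly one logarithm.

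The closest earlier work is on convex extension. Azagra and Mudarra [2] and Azagra, Le Gruyer and Mudarra [1] characterize the values and gradients on a set that extend to a convex function whose gradient has a prescribed modulus. See [19] for finite sets and [15] for recent work on the $\mathcal C^1$ case. Our construction ends with the convex envelope formula of [1]. Extensions of higher order from a compact convex set exist when the Hessian is positive definite on the boundary [8, 20], and the degenerate case is studied in [3]. Drori [6] gives a convex function on a half-plane that has no convex extension with the *same* Lipschitz constant of the gradient. He also derives inequalities for such functions by subdividing segments, an idea that we use in Lemma 3.3.

The criteria of [1, 2] require an inequality between every two points of the set. The difficulty here is to prove one. The region where $f_i$ is active is typically nonconvex, and it may be disconnected, so a segment joining two of its points can cross places where $f_i$ is not convex. Our main estimate shows that the distance from such a segment to the active region is at most a constant times the linearization error between its endpoints. Short pieces of the segment can then be moved into the active region at negligible cost.

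The rest of this section fixes notation and assumptions, and Section 2 collects background material. Section 3 proves the estimates on active regions. Section 4 constructs the convex subfunctions and applies them to convex feasible sets described by nonconvex constraints. Section 5 gives the three counterexamples, and Section 6 lists some remaining questions.

### 1.1 Notation

The norm on $\mathbb R^n$ is Euclidean. As in [10], a function is $\mathcal C^{k+}$ if its derivatives up to order $k$ exist and are locally Lipschitz. For $t>0$ we set
$$\lambda(t)=\log(e+1/t),\qquad \omega(t)=t\lambda(t).$$

**Definition 1.1.** A *modulus* is a nondecreasing function $\sigma:(0,\infty)\to(0,\infty)$. A differentiable function $g$ on an open set $O$ belongs to $\mathcal C^{1,\sigma}(O)$ if there is $M$ such that $\|\nabla g(x)-\nabla g(y)\|\le M\sigma(\|x-y\|)$ for all distinct $x,y\in O$.

**Definition 1.2.** A *convex representation* of $f$ on an open convex set $O$ is a finite family of convex functions $g_1,\dots,g_N:O\to\mathbb R$ with $f=\max_jg_j$ on $O$. It belongs to a smoothness class if every $g_j$ does.

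The active set of (1) at $x$ is $A(x)=\{i:f_i(x)=f(x)\}$.

### 1.2 Assumptions

**Assumption 1.** The function $f$ in (1) is convex, and every $f_i$ is $\mathcal C^{1+}$.

**Assumption 2.** Every lower level set of $f$ is compact.

**Assumption 3.** At every $x$, the gradients $\nabla f_i(x)$, $i\in A(x)$, are affinely independent.

These are the assumptions of [10], except that $\mathcal C^{2+}$ is relaxed to $\mathcal C^{1+}$. Our positive results do not need Assumption 2. All our counterexamples satisfy it and have $\mathcal C^\infty$ subfunctions.

## 2 Background and convex envelopes

Under Assumption 1,
$$\partial f(x)=\operatorname{conv}\{\nabla f_i(x):i\in A(x)\}. \tag{2}$$
Under Assumption 3 this set is a simplex whose vertices are the active gradients. The space $\mathcal V(x)$ is spanned by their differences, and $\mathcal U(x)$ is its orthogonal complement [13].

**Definition 2.1.** Suppose that Assumptions 1 and 3 hold with $\mathcal C^2$ subfunctions. A minimizer $\bar x$ is *nondegenerate* if $\sum_{i\in A(\bar x)}\alpha_i\nabla f_i(\bar x)=0$ for positive weights $\alpha_i$ with sum one, and $\sum_{i\in A(\bar x)}\alpha_i\nabla^2f_i(\bar x)$ is positive definite on $\mathcal U(\bar x)$.

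Thus $0\in\operatorname{ri}\partial f(\bar x)$ and the $\mathcal U$-Hessian is positive definite, which is the favourable situation for $\mathcal{VU}$-methods.

### 2.1 Two facts about maxima

**Lemma 2.2.** *Let $g_1,\dots,g_N$ be a differentiable convex representation of $f$ on $O$. Let $y\in O$, and let $p$ be an extreme point of $\partial f(y)$. Then some $g_j$ satisfies $g_j(y)=f(y)$ and $\nabla g_j(y)=p$. Moreover, $\nabla g_j(x)=p$ at every $x\in O$ where $f(x)=f(y)+p^\top(x-y)$.*

*Proof.* Formula (2) also holds for the $g_j$, which gives the first claim. The function $g_j-f(y)-p^\top(\cdot-y)$ is nonnegative by convexity. It vanishes at $x$ because $g_j\le f$, so its gradient vanishes there. ∎

**Lemma 2.3.** *Let $f_1,f_2\in\mathcal C^2(\mathbb R^2)$, and suppose that $\{f_1=f_2\}$ is a line or a parabola. If each function has a positive semidefinite Hessian wherever it exceeds the other, then $\max\{f_1,f_2\}$ is convex.*

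*Proof.* Restrict the maximum to a line that meets $\{f_1=f_2\}$ in finitely many points. Away from these points its second derivative is nonnegative. At each of them its left derivative is at most its right derivative. The restriction is therefore convex, and every line is a limit of such lines. ∎

### 2.2 Smoothness of convex envelopes

To treat two cases together, we let $\Lambda$ be either $\lambda$ or the constant $1$, and we put
$$\Omega(t)=t^2\Lambda(t),\qquad \Omega(0)=0.$$
In both cases $\Lambda\geq1$ is nonincreasing and $\Omega$ is increasing. We consider the inequality
$$q(z+w)+q(z-w)-2q(z)\le C\,\Omega(\|w\|)\qquad\text{for all }z,w\in\mathbb R^n. \tag{3}$$
The next lemma follows [1]; see also [11]. We include the proof for our choice of $\Omega$.

**Lemma 2.4.**

(i) *The function $\Omega(\|\cdot\|)$ satisfies (3) with $C=18$.*

(ii) *A finite-valued infimum of functions satisfying (3) with a common constant also satisfies (3).*

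(iii) *If $q$ satisfies (3) and has an affine minorant, then its convex envelope belongs to $\mathcal C^{1,\sigma}(\mathbb R^n)$, where $\sigma(t)=t\Lambda(t)$.*

*Proof.* (i) The case $\Lambda=1$ is immediate. For $\Lambda=\lambda$,
$$\frac{\Omega'(t)}t=2\lambda(t)-\frac1{1+et},\qquad \Omega''(t)=2\lambda(t)-\frac2{1+et}-\frac1{(1+et)^2}.$$
Hence the Hessian of $\Omega(\|\cdot\|)$ at $z\neq0$ has eigenvalues at most $2\lambda(\|z\|)$. If $\|z\|\ge2\|w\|$, the second difference is therefore at most $2\Omega(\|w\|)$. Otherwise it is at most $2\Omega(3\|w\|)\le18\Omega(\|w\|)$.

(ii) Apply (3) to a member of the family that nearly attains the infimum at $z$.

(iii) The envelope $g$ is the infimum of the functions $z\mapsto\sum_j\alpha_jq(z+w_j)$, taken over finite convex combinations with $\sum_j\alpha_jw_j=0$. By (ii), $g$ satisfies (3). For $p\in\partial g(z)$ it follows that
$$0\le g(z+w)-g(z)-p^\top w\le C\Omega(\|w\|),$$
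so $g$ is differentiable. If $\|z'-z\|=\|w\|=r>0$, two applications of convexity give
$$(\nabla g(z')-\nabla g(z))^\top w\le g(z'+w)-g(z)-\nabla g(z)^\top(z'+w-z)\le C\Omega(2r)\le4C\Omega(r).$$
Maximizing over $w$ yields $\|\nabla g(z')-\nabla g(z)\|\le4Cr\Lambda(r)$. ∎

## 3 Linearization errors on an active region

Throughout this section, Assumptions 1 and 3 hold and an index $i$ is fixed. We write
$$h=f_i,\qquad d=f-h\geq0,\qquad S=\{d=0\},\qquad S^\circ=\{z:A(z)=\{i\}\}.$$
The set $S^\circ$ is open, and $h$ is convex on each of its convex subsets. For arbitrary points we set
$$\ell_y(x)=h(y)+\nabla h(y)^\top(x-y),\qquad E(x,y)=f(x)-\ell_y(x),\qquad D(x,y)=h(x)-\ell_y(x).$$
If $y\in S$, then $\ell_y\le f$ by (2), and $E(x,y)\geq 0$ is the linearization error familiar from bundle methods.

We also fix a closed ball $K$ of diameter $R>0$ that meets $S$. All constants may depend on $K$ and on the subfunctions.

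### 3.1 Segments stay close to the active region

We begin with a uniform form of the standard error bound under the Mangasarian–Fromovitz condition [17].

**Lemma 3.1.** *There are $\rho\in(0,1]$ and $\kappa\ge1$ with the following properties.*

(i) *For each $u\in K$ with $d(u)\le\rho$, there is $\xi$ with $\|\xi\|\le\kappa$ such that $z+\tau\xi\in S^\circ$ whenever $\|z-u\|\le\rho$ and $d(z)<\tau\le\rho$.*

(ii) *For each $u\in K$, $\operatorname{dist}(u,S)\le\kappa d(u)$.*

*Proof.* Let $x\in S\cap K$. By Assumption 3, there is $\xi$ with $\nabla(f_j-h)(x)^\top\xi\le-2$ for all $j\in A(x)\setminus\{i\}$. Choose $r>0$ such that, within distance $2r$ of $x$, these directional derivatives are at most $-1$ and $f_j<h$ for $j\notin A(x)$. Suppose that $z$ and $z+\tau\xi$ are both within this distance and that $\tau>d(z)$. Then
$$(f_j-h)(z+\tau\xi)\le d(z)-\tau<0\qquad\text{for }j\in A(x)\setminus\{i\},$$
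so $z+\tau\xi\in S^\circ$.

Cover $S\cap K$ by finitely many of the open balls with centre $x$ and radius $r$, and let $\kappa\geq1$ bound the norms of their vectors $\xi$. By compactness, these balls cover $\{u\in K:d(u)\le\rho\}$ when $\rho$ is small. If also $(1+\kappa)\rho$ is less than every radius, we obtain (i).

Taking $z=u$ and letting $\tau\downarrow d(u)$ proves (ii) when $d(u)<\rho$. Since $\operatorname{dist}(u,S)\le R$ on $K$, replacing $\kappa$ by $\max\{\kappa,R/\rho\}$ covers the remaining case. ∎

From now on, $L>0$ is a Lipschitz constant of $\nabla h$ on the set of points within distance $\kappa+R+1$ of $K$. The next lemma is the main estimate. It holds however often the active set changes along the segment.

**Lemma 3.2.** *There is $C_1\geq1$ such that, for all $y\in S\cap K$, $x\in K$, $u\in[y,x]$ and $v\in[u,x]$,*
$$d(u)\le C_1E(x,y)\qquad\text{and}\qquad D(v,u)\le C_1E(x,y).$$

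*Proof.* We may assume that $T=\|x-y\|>0$. Put $E=E(x,y)$, $\nu=(x-y)/T$ and $z_t=y+t\nu$, and define
$$F(t)=(f-\ell_y)(z_t),\qquad H(t)=(h-\ell_y)(z_t),\qquad 0\le t\le T.$$
Then $H(0)=H'(0)=0$ and $d(z_t)=F(t)-H(t)$. Convexity of $f$ gives $0\le F(t)\le tE/T$.

Fix $t>0$. Let $p$ be a point of $S$ nearest to $z_t$, and let $r=\|p-z_t\|$. We have $r\le t$ because $y\in S$, and $r\le\kappa d(z_t)$ by Lemma 3.1. Since $\ell_p\le f$,
$$h(y)\ge\ell_p(y)=\ell_p(z_t)-t\nabla h(p)^\top\nu\ge h(z_t)-\tfrac L2r^2-t\nabla h(z_t)^\top\nu-Ltr.$$
With $c=3L\kappa/2$, this gives
$$tH'(t)-H(t)\ge-c\,t\,d(z_t). \tag{4}$$

Let $w(t)=E/T-H(t)/t$. Then $w(0+)=E/T$ and $d(z_t)\le tw(t)$. By (4),
$$w'(t)\le c\,d(z_t)/t\le c\,w(t).$$
Therefore
$$w(t)\le\exp(cR)\,E/T\qquad\text{and}\qquad d(z_t)\le\exp(cR)\,E, \tag{5}$$
which proves the first inequality.

For the second, write $u=z_t$ and $v=z_{t'}$, so that $D(v,u)=H(t')-H(t)-(t'-t)H'(t)$. We have $H(t')\le F(t')\le E$ and $-H(t)\le d(z_t)\le\exp(cR)E$. For $t>0$, (4) and (5) give
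$$-H'(t)\le-H(t)/t+c\,d(z_t)\le(1+ct)w(t)\le(1+cR)\exp(cR)E/T,$$
and the resulting bound also holds at $t=0$. Thus $C_1=(3+cR)\exp(cR)$ suffices. ∎

### 3.2 Comparing tangent planes

We next consider a segment that lies inside the active region. This is where the logarithm arises. Part (ii) uses the Noetherian property to obtain a uniform inequality for an analytic family, a standard device; compare [18].

**Lemma 3.3.** *Let $[u,v]\subset S^\circ$ be a segment of length at most $1$ whose points are within distance $\kappa$ of $K$.*

(i) *For every $s>0$,*
$$\|\nabla h(v)-\nabla h(u)\|\le Ls+\sqrt{L\,D(v,u)\,\lambda(s)}.$$

(ii) *If $h$ is real analytic, there are $\rho_1\in(0,1]$ and $C_2$, independent of the segment, such that*
$$\|\nabla h(v)-\nabla h(u)\|^2\le C_2D(v,u)\qquad\text{whenever }\|v-u\|\le\rho_1.$$

*Proof.* On a convex neighbourhood of the segment, $h$ is convex and has an $L$-Lipschitz gradient. By mollification, it suffices to prove (i) when $h$ is $\mathcal C^2$. Assume that $T=\|v-u\|>0$, and put $\nu=(v-u)/T$ and $a(t)=\nu^\top\nabla^2h(u+t\nu)\nu\geq0$. Since $0\preceq\nabla^2h\preceq LI$,
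$$\|\nabla^2h(u+t\nu)\nu\|\le\sqrt{La(t)}.\tag{6}$$
Taylor's formula gives $D(v,u)=\int_0^T(T-t)a(t)\,dt$.

(i) The claim is immediate if $s\ge T$. Otherwise, (6) and the Cauchy–Schwarz inequality give
$$\|\nabla h(v)-\nabla h(u)\|\le Ls+\int_0^{T-s}\sqrt{La(t)}\,dt\le Ls+\sqrt{L\,D(v,u)\log(T/s)},$$
and $\log(T/s)\le\lambda(s)$.

(ii) For $k\ge0$, let $h_k(z,\nu)$ be the derivative of order $k+2$ of $t\mapsto h(z+t\nu)$ at $0$. These functions are analytic in $(z,\nu)$. The ring of analytic germs at a point is Noetherian. Hence each point has a neighbourhood on which
$$h_N=\sum_{k<N}b_kh_k$$
for some $N\ge1$ and some bounded functions $b_k$. Cover the compact set $\{(z,\nu):\operatorname{dist}(z,K)\le\kappa,\ \|\nu\|=1\}$ by finitely many such neighbourhoods. Choose $\rho_1\le1$ smaller than a Lebesgue number of this cover.

If $T\le\rho_1$, the function $Y(\tau)=a(T\tau)$ has derivatives $Y^{(k)}(\tau)=T^kh_k(u+T\tau\nu,\nu)$. It therefore satisfies
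$$|Y^{(N)}|\le B\sum_{k<N}|Y^{(k)}|\qquad\text{on }[0,1], \tag{7}$$
where $(N,B)$ belongs to a fixed finite list.

For each $(N,B)$ there is $C$ such that every $\mathcal C^N$ solution of (7) satisfies
$$\max_{[0,1]}|Y|\le C\int_0^1(1-\tau)|Y(\tau)|\,d\tau.$$
Otherwise there would be solutions of $\mathcal C^{N-1}$ norm one whose integrals tend to zero. By (7) they are bounded in $\mathcal C^N$, so a subsequence converges in $\mathcal C^{N-1}$. Its limit has norm one and vanishes identically, which is impossible.

Using (6), we conclude that $\|\nabla h(v)-\nabla h(u)\|^2\le LT^2\max Y\le LC\,D(v,u)$. ∎

The three lemmas combine to compare the tangent planes at any two points of $S\cap K$.

**Proposition 3.4.** *Take $\Lambda=1$ if $h$ is real analytic, and $\Lambda=\lambda$ otherwise. There is $M>0$ such that*
$$\ell_y(z)\le\ell_x(z)+M\Omega(\|z-x\|)\qquad\text{for all }x,y\in S\cap K,\ z\in\mathbb R^n.$$

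*Proof.* Write $E=E(x,y)$. We first show that
$$\|\nabla h(x)-\nabla h(y)\|\le C\Big(s+\sqrt{E\Lambda(s)}\Big)\qquad\text{for all }s>0, \tag{8}$$
with $C$ independent of $x$, $y$ and $s$. If $C_1E\ge\rho$, the left side is at most $LR\le LR\sqrt{C_1E/\rho}$, and (8) follows.

Otherwise, choose $\tau\in(C_1E,\rho]$. Put $\rho_1=1$ in the nonanalytic case, and divide $[y,x]$ into $\lceil R/\min\{\rho,\rho_1\}\rceil$ equal parts. Let $[u,v]$ be one of them, with $u$ nearer to $y$. By Lemma 3.2, $d<\tau$ on $[u,v]$ and $D(v,u)<\tau$. Lemma 3.1 then supplies $\xi$, with $\|\xi\|\le\kappa$, for which
$$[u',v']=[u,v]+\tau\xi\subset S^\circ.$$
From the formula
$$D(v,u)=\int_0^1\big(\nabla h(u+t(v-u))-\nabla h(u)\big)^\top(v-u)\,dt$$
we obtain $D(v',u')\le D(v,u)+2L\kappa\tau\le(1+2L\kappa)\tau$. Apply Lemma 3.3 to $[u',v']$. Since $\tau\le1\le\Lambda(s)$,
$$\|\nabla h(v)-\nabla h(u)\|\le2L\kappa\tau+\|\nabla h(v')-\nabla h(u')\|\le C'\Big(s+\sqrt{\tau\Lambda(s)}\Big).$$
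The number of parts is fixed. Summing over them and letting $\tau\downarrow C_1E$ proves (8).

Now let $s=\|z-x\|$. Since $x\in S$,
$$\ell_y(z)-\ell_x(z)=-E+(\nabla h(y)-\nabla h(x))^\top(z-x).$$
This is nonpositive if $s=0$. If $s>0$, then by (8) it is at most
$$-E+Cs^2+Cs\sqrt{E\Lambda(s)}\le(C+C^2/4)\,s^2\Lambda(s).\qquad∎$$

## 4 Existence of convex subfunctions

Proposition 3.4 is what is needed to extend $f_i$ convexly from its active region. We must also keep the extension below $f$ elsewhere. Lemma 3.1 does this near the active region, and Lemma 3.2 does it away from that region.

**Theorem 4.1.** *Let $f$ satisfy Assumptions 1 and 3, and let $K_0\subset\mathbb R^n$ be bounded. There are convex functions $g_1,\dots,g_m\in\mathcal C^{1,\omega}(\mathbb R^n)$ such that, for every $x\in K_0$,*

(i) *$g_i(x)=f(x)$ and $\nabla g_i(x)=\nabla f_i(x)$ if $i\in A(x)$;*

(ii) *$g_i(x)<f(x)$ if $i\notin A(x)$.*

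*In particular, $f=\max_ig_i$ on $K_0$. If $f_i$ is real analytic, then $g_i$ can be chosen with a Lipschitz gradient on $\mathbb R^n$.*

*Proof.* We may assume that $K_0$ is a closed ball. Fix $i$. If $f_i$ is nowhere active in $K_0$, let $g_i$ be a constant less than $\min_{K_0}f$. Otherwise, we use the notation of Section 3, with $K$ the concentric ball whose radius is larger by one and with $\Lambda$ as in Proposition 3.4. Define
$$\varphi(z)=\max_{y\in S\cap K}\ell_y(z),\qquad q_1(z)=\min_{x\in S\cap K}\big\{\ell_x(z)+M\Omega(\|z-x\|)\big\}.$$
The function $\varphi$ is convex and Lipschitz. By Proposition 3.4, $\varphi\le q_1$ on $\mathbb R^n$. For $z\in S\cap K$ we have $q_1(z)\le\ell_z(z)\le\varphi(z)$, so both functions equal $f$ there. By Lemma 2.4, $q_1$ satisfies (3).

Choose $\delta\in(0,1]$ such that $Ls^2/2+M\Omega(s)<s/\kappa$ for $0<s\le\delta$. Let $z\in K_0\setminus S$ and $s=\operatorname{dist}(z,S)$. If $s\le\delta$, a nearest point of $S$ lies in $K$, and Lemma 3.1 gives
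$$q_1(z)\le h(z)+\tfrac L2s^2+M\Omega(s)<h(z)+s/\kappa\le f(z). \tag{9}$$
If $s>\delta$, then Lemma 3.2 with $u=x=z$ gives
$$f(z)-\varphi(z)=\min_{y\in S\cap K}E(z,y)\ge\frac{d(z)}{C_1}\ge\frac{\delta}{\kappa C_1}=:2\eta. \tag{10}$$

Convolve $\varphi$ with an even mollifier of sufficiently small support. The resulting function $q_2$ has a Lipschitz gradient, so it satisfies (3), and $\varphi\le q_2\le\varphi+\eta$.

Let $g_i$ be the convex envelope of $\min\{q_1,q_2\}$. Lemma 2.4 gives the asserted smoothness, and
$$\varphi\le g_i\le\min\{q_1,q_2\}.$$
Inequalities (9) and (10) now give (ii). For $x\in S\cap K_0$ we have $g_i\ge\ell_x$ with equality at $x$, which gives (i). ∎

**Remark 4.2.** Under Assumption 2, we can take $K_0$ to be a neighbourhood of any lower level set. On $K_0$, an oracle that reports $f(x)$, $A(x)$ and the active gradients gives the same answers for the $f_i$ as for the $g_i$.

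**Remark 4.3.** Assumption 3 was used only to find $\xi$ in Lemma 3.1. By separation, it is enough that no active gradient lies in the convex hull of the other active gradients.

Lasserre [12] studied optimality conditions for convex feasible sets described by nonconvex constraints. Theorem 4.1 shows that, under the linear independence constraint qualification, such constraints can be exchanged one for one with convex constraints.

**Corollary 4.4.** *Let $c_1,\dots,c_p$ be $\mathcal C^{1+}$, and let $X=\{x:c_j(x)\le0\text{ for all }j\}$ be nonempty, compact and convex. Suppose that the gradients of the active constraints are linearly independent at each point of $X$. Then there are convex $\tilde c_1,\dots,\tilde c_p\in\mathcal C^{1,\omega}(\mathbb R^n)$ that define the same set $X$, with the same active constraints at each of its points.*

*Proof.* Linear independence gives a strictly feasible point, which we take as the origin. Let $\gamma$ be the gauge of $X$. The boundary of $X$ is the union of the sets $X_j=X\cap\{c_j=0\}$. At $x\in X_j$, the vector $\nabla c_j(x)$ is a nonzero outer normal to $X$, so $\nabla c_j(x)^\top x>0$.

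The implicit function theorem therefore solves $c_j(z/t)=0$ near $(z,t)=(x,1)$ by a $\mathcal C^{1+}$ function $t(z)$, which extends homogeneously to an open cone. Since $c_j(z/t)$ is locally strictly decreasing in $t$, we have $t(z)\le\gamma(z)$, with equality exactly on the cone over $X_j$. Off the cone over $X_j$, use the zero function.

Glue these functions with a partition of unity on the unit sphere. We obtain a function $0\le\gamma_j\le\gamma$, of class $\mathcal C^{1+}$ away from the origin, that equals $\gamma$ exactly on the cone over $X_j$. On that cone, $\nabla\gamma_j(z)$ is a positive multiple of $\nabla c_j(z/\gamma(z))$. Multiply $\gamma_j$ by a smooth cutoff with values in $[0,1]$ that vanishes near the origin and equals one on $\{\gamma\ge1/4\}$. Then
$$\max\{\tfrac12,\gamma_1,\dots,\gamma_p\}=\max\{\tfrac12,\gamma\}$$
satisfies Assumptions 1 and 3.

Apply Theorem 4.1 with $K_0=2X$. Let $g_j$ replace $\gamma_j$, and put $\tilde c_j=g_j-1$. On $X$ we have $\tilde c_j\le0$, with equality exactly on $X_j$. The convex set $\{\max_j\tilde c_j\le0\}$ contains $X$ and misses $2X\setminus X$, so it equals $X$. ∎

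## 5 Sharpness

We now show that neither smoothness conclusion of Theorem 4.1 can be improved, and that Assumption 3 cannot be dropped. A convex representation may divide one active region among many functions. It is therefore not enough to exhibit a subfunction with no smooth convex extension.

### 5.1 Polynomial subfunctions

**Theorem 5.1.** *Let $f=\max\{f_1,f_2\}$ on $\mathbb R^2$, where*
$$f_1(x)=x_2^2+\tfrac12x_2+x_1^2x_2,\qquad f_2(x)=x_2^2-\tfrac12x_2+x_1^2+x_1^4.$$
*Then $f$ satisfies Assumptions 1–3 and has a nondegenerate minimizer at the origin. It has no $\mathcal C^2$ convex representation on any neighbourhood of the origin.*

*Proof.* We have $f_1-f_2=(1+x_1^2)(x_2-x_1^2)$. The derivative of this difference in $x_2$ never vanishes, so Assumption 3 holds. The function $f_2$ is convex and coercive, and
$$\nabla^2f_1(x)=\begin{bmatrix}2x_2&2x_1\\2x_1&2\end{bmatrix}\succeq0\qquad\text{when }x_2\ge x_1^2.$$
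Together with Lemma 2.3, this gives Assumptions 1 and 2. At the origin the gradients are $(0,\pm\frac12)$, the $\mathcal U$-space is the $x_1$-axis, and the $\mathcal U$-Hessian equals $1$.

Suppose that $g_1,\dots,g_N$ is a $\mathcal C^2$ convex representation near the origin. For small $\tau>0$, consider the points $y_t=(t,t^2)$ with $t\in\{\tau,2\tau,\dots,(2N+1)\tau\}$. By Lemma 2.2, some $g_j$ has the same value and gradient as $f_1$ at three of them. We pass to a sequence $\tau\to0$ along which this function $g=g_j$ is fixed.

On a short vertical segment above each of the three points, $g\le f=f_1$. Hence $\partial_{22}g(y_t)\le2$, and so $\gamma:=\frac12\partial_{22}g(0)\le1$. Expanding $g-f_1$ in the second variable about $y_t$ gives, at the three values of $t$,
$$g(t,-\tau^2)=\tau^4-\tfrac12\tau^2-\tau^2t^2-(1-\gamma)(t^2+\tau^2)^2+o(\tau^4).$$
The term $-(1-\gamma)(t^2+\tau^2)^2$ is concave in $t$, and the three values of $t$ are at least $\tau$ apart. The second divided difference of $g(\cdot,-\tau^2)$ at these values is therefore at most $-\tau^2+o(\tau^2)$. For small $\tau$ this contradicts the convexity of $g$. ∎

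### 5.2 The logarithm is necessary

The next example makes the Cauchy–Schwarz step in Lemma 3.3(i) sharp, up to a constant, on a sequence of intervals shrinking to the minimizer.

**Theorem 5.2.** *Let $\sigma$ be a modulus with $\liminf_{t\downarrow0}\sigma(t)/\omega(t)=0$. There is a maximum $f$ of three $\mathcal C^\infty$ functions on $\mathbb R^2$ that satisfies Assumptions 1–3, has a nondegenerate minimizer at the origin, and has no $\mathcal C^{1,\sigma}$ convex representation on any neighbourhood of the origin.*

*Proof.* **Step 1: a function of one variable.** For $k\ge3$, choose $\varepsilon_k\in(0,1)$ successively so that, with $J_k=\lfloor k^{-1}\log_2(1/\varepsilon_k)\rfloor$,
$$J_k\ge k+2,\qquad \sigma(10\varepsilon_k)\le\varepsilon_kJ_k/k,\qquad \varepsilon_k^{1/3}\le\varepsilon_{k-1}/2\quad(k>3). \tag{11}$$
This is possible because, for fixed $k$, the ratio of $\omega(10\varepsilon)$ to $\varepsilon\lfloor k^{-1}\log_2(1/\varepsilon)\rfloor$ stays bounded as $\varepsilon\downarrow0$.

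Let $\chi\in\mathcal C^\infty(\mathbb R)$ be nondecreasing, equal to $0$ on $(-\infty,0]$ and equal to $1$ on $[1,\infty)$. Put $t_k=2^{-k}$ and
$$\beta_k(t)=\varepsilon_k\sum_{j=k+2}^{k+1+J_k}2^j\chi\big(2-2^j(t_k-t)\big),\qquad \beta=\sum_{k\ge3}\beta_k.$$
For each integer $r\ge0$,
$$\sup|\beta_k^{(r)}|\le\varepsilon_k\,2^{2(r+1)J_k}\sup|\chi^{(r)}|\le\varepsilon_k^{1-2(r+1)/k}\sup|\chi^{(r)}|.$$
By (11), these bounds are summable in $k$. Thus $\beta$ is $\mathcal C^\infty$, nondecreasing, and zero on $(-\infty,0]$. The case $r=0$ also gives $\sum_{l>k}\beta_l\le\sum_{l>k}\varepsilon_l^{1/3}\le\varepsilon_k$.

The $j$th term of $\beta_k$ vanishes when $t_k-t\ge2^{1-j}$ and equals $\varepsilon_k2^j$ when $t_k-t\le2^{-j}$. It follows that $\beta_l=0$ on $[0,t_k]$ for $l<k$. Summing a geometric series shows that $(t_k-t)\beta_k(t)\le4\varepsilon_k$ on this interval. Finally, each term of $\beta_k$ has integral at least $\varepsilon_k$ over it. Hence
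$$(t_k-t)\beta(t)\le5\varepsilon_k\quad\text{on }[0,t_k],\qquad \int_0^{t_k}\beta\ge\varepsilon_kJ_k. \tag{12}$$

**Step 2: the subfunctions.** Let $b(t)=\int_0^t\beta(s)\,ds$ and $a(t)=\int_0^t(t-s)\beta(s)^2\,ds$. Define
$$f_\pm(x)=x_1+a(x_1)+x_2^2\pm(1+b(x_1))x_2,\qquad f_0(x)=-x_1,$$
and $f=\max\{f_+,f_-,f_0\}$. Where $\pm x_2\ge0$,
$$\nabla^2f_\pm=\begin{bmatrix}\beta^2+\beta'|x_2|&\pm\beta\\\pm\beta&2\end{bmatrix}\succeq0.$$
By Lemma 2.3, $\max\{f_+,f_-\}$ is convex, and hence so is $f$. The bound $f(x)\ge\max\{x_1+|x_2|,-x_1\}$ gives Assumption 2.

Wherever $f_\pm$ is active, its first partial derivative is at least $1$, whereas $\nabla f_0=(-1,0)$. If both $f_+$ and $f_-$ are active, then $x_2=0$ and their gradients are $(1+a',\pm(1+b))$. This proves Assumption 3. At the origin the gradients are $(1,1)$, $(1,-1)$ and $(-1,0)$. The origin is therefore a nondegenerate minimizer, with $\mathcal U=\{0\}$.

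**Step 3: the obstruction.** Suppose that $g_1,\dots,g_N$ is a $\mathcal C^{1,\sigma}$ convex representation near the origin, with common constant $M$. Take $k$ large. Choose $N+1$ points $t\in[0,t_k]$ at which $b$ takes the values $l\,b(t_k)/N$, $l=0,\dots,N$. The function $f_+$ is active at each $(t,0)$. By Lemma 2.2, some $g_j$ has the same value and gradient as $f_+$ at two of these points, say $(u,0)$ and $(v,0)$ with $u<v$. By (12),
$$G:=b(v)-b(u)\ge\frac{\varepsilon_kJ_k}N,\qquad D:=\int_u^v(v-t)\beta(t)^2\,dt\le5\varepsilon_kG.$$

Let $\ell_u$ and $\ell_v$ be the tangent planes of $f_+$ at the two points. Put $s=10\varepsilon_k$ and $z=(v,-s)$. Direct calculation gives
$$\ell_u(z)-\ell_v(z)=sG-D\ge sG/2.$$
On the other hand, the convexity and smoothness of $g_j$ give
$$\ell_u(z)\le g_j(z)\le\ell_v(z)+Ms\sigma(s).$$
Combining these with (11), we obtain $\varepsilon_kJ_k/N\le2M\sigma(10\varepsilon_k)\le2M\varepsilon_kJ_k/k$. This is false for $k>2MN$. ∎

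Taking $\sigma(t)=t$ gives a function that satisfies all the assumptions of [10] and is not, near its minimizer, a finite maximum of convex functions with Lipschitz gradients.

### 5.3 Affine independence cannot be dropped

The last example contains arbitrarily large families of affine pieces in which every two pieces touch. A differentiable convex function can serve only one piece of such a family, while a fixed number of nonconvex functions can serve them all. The families come from cyclic polytopes [7], and we join them with smooth maxima as in [4].

**Theorem 5.3.** *There is a maximum $f$ of $32$ functions in $\mathcal C^\infty(\mathbb R^3)$ that satisfies Assumptions 1 and 2 and has no differentiable convex representation on any neighbourhood of $(1,0,0)$.*

*Proof.* **Step 1: separated balls.** For $k\ge2$, set
$$c_k=(\cos\tfrac1k,\sin\tfrac1k,0),\qquad r_k=\tfrac14\inf_{l\ne k}(1-c_k^\top c_l)>0,\qquad \alpha_k(x)=2+\frac{c_k^\top x-1}{r_k}.$$
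Let $B_k$ be the closed ball with centre $c_k$ and radius $r_k$, and let $B_k'$ be the concentric open ball of half that radius. On $B_k$ we have $\alpha_k\ge1$. On $B_l$ with $l\ne k$ we have
$$c_k^\top x-1\le-4\max\{r_k,r_l\}+r_l\le-3r_k,$$
so $\alpha_k\le-1$. The balls are thus disjoint. They lie in $\{\|x\|\le2\}$ and converge to $(1,0,0)$.

**Step 2: polyhedral functions.** Consider
$$\max_{t=1,\dots,k}\{tx_1+t^2x_2+t^3x_3-t^4\}.$$
A quartic polynomial in $t$ takes each value at most four times, so at most four pieces are active at any point. Given distinct $r,s\in\{1,\dots,k\}$, we can choose $x$ so that the polynomial equals $r^2s^2-(t-r)^2(t-s)^2$. Then exactly the pieces $r$ and $s$ are active.

After translating and dilating $x$, we obtain a maximum $P_k$ of $k$ affine functions with distinct gradients. At most four of them are active at any point, and every pair is the active set at some point of $B_k'$.

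**Step 3: thirty-two smooth pieces.** Cover $B_k$ by finitely many closed cubes of a grid. If the grid is fine enough, then on each cube $\Gamma$ the function $P_k$ is the maximum of four of its pieces $\ell_{\Gamma,1},\dots,\ell_{\Gamma,4}$, with repetitions allowed. Sort the cubes into eight classes by the parities of their grid coordinates. Cubes of one class are disjoint, so we can choose smooth cutoffs $0\le\chi_\Gamma\le1$, equal to one on $\Gamma$, whose supports are disjoint within each class.

Fix one piece $\ell$ of $P_k$. For each class and each $r\in\{1,2,3,4\}$, form the function
$$\ell+\sum_{\Gamma\text{ in the class}}\chi_\Gamma\,(\ell_{\Gamma,r}-\ell).$$
At each point its value is a convex combination of values of pieces of $P_k$. This gives $\mathcal C^\infty$ functions $P_{k,1},\dots,P_{k,32}$ that lie below $P_k$ everywhere and have maximum $P_k$ on $B_k$.

**Step 4: gluing.** Let $\theta$ be the convolution of $\max\{\cdot,0\}$ with an even mollifier supported in $[-1,1]$. Then $\mu(s,t)=t+\theta(s-t)$ is smooth, convex and nondecreasing in each variable. It equals $\max\{s,t\}$ when $|s-t|\ge1$.

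Let $Q_k=a_k(\|x-c_k\|^2-r_k^2/2)$, with $a_k>0$ so large that $Q_k\le P_k-1$ on $B_k'$ and $Q_k\ge P_k+1$ outside $B_k$. Let $b_k=1+\max_{\|x\|\le2}|\mu(P_k,Q_k)|$, and define
$$\psi_k=\theta\big(\mu(P_k,Q_k)+b_k\alpha_k\big),\qquad \psi_{k,j}=\theta\big(\mu(P_{k,j},Q_k)+b_k\alpha_k\big).$$
The function $\psi_k$ is convex and nonnegative. It vanishes on $B_l$ for $l\ne k$ and equals $P_k+b_k\alpha_k$ on $B_k'$. The functions $\psi_{k,j}$ are $\mathcal C^\infty$. They all equal $\psi_k$ outside $B_k$, and by monotonicity their maximum is $\psi_k$ on $B_k$.

Choose $\varepsilon_k>0$ so that every $\varepsilon_k\psi_{k,j}$ has $\mathcal C^k$ norm at most $2^{-k}$ on $\{\|x\|\le k\}$. Then
$$f_j(x)=\theta(\|x\|^2-5)+\sum_{k\ge2}\varepsilon_k\psi_{k,j}(x),\qquad j=1,\dots,32,$$
are $\mathcal C^\infty$ functions. At each point at most one summand depends on $j$, so
$$f=\max_jf_j=\theta(\|\cdot\|^2-5)+\sum_{k\ge2}\varepsilon_k\psi_k.$$
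This function is convex and coercive, and it equals $\varepsilon_k(P_k+b_k\alpha_k)$ on $B_k'$.

**Step 5: the obstruction.** Suppose that $g_1,\dots,g_N$ is a differentiable convex representation near $(1,0,0)$. Its domain contains $B_k$ for some $k>N$. On $B_k'$, the function $f$ is a maximum of $k$ affine functions with distinct gradients $p_1,\dots,p_k$. By Step 2, each $p_r$ is an endpoint of the subdifferential at some point of $B_k'$.

Lemma 2.2 assigns to each $r$ an index $j(r)$ such that $\nabla g_{j(r)}=p_r$ at every point of $B_k'$ where piece $r$ is active. Any two pieces are active together somewhere in $B_k'$, so $r\mapsto j(r)$ is injective. This contradicts $k>N$. ∎

## 6 Conclusion

Under the assumptions of the derivative-free $\mathcal{VU}$-algorithm, a convex finite-max function has a differentiable convex representation on every bounded set, with its active sets and active gradients unchanged. A modulus $\sigma$ can be guaranteed locally for the gradients of the convex subfunctions exactly when
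$$\liminf_{t\downarrow0}\frac{\sigma(t)}{t\log(1/t)}>0.$$
For analytic data the gradients can be made Lipschitz, but the subfunctions cannot in general be made $\mathcal C^2$. Consequently, a convergence theorem that assumes convex subfunctions with Lipschitz gradients, or with continuous Hessians, cannot be transferred to the class of [10] by a change of representation.

Theorem 4.1 is an existence result on bounded sets. It does not compute the new subfunctions from finitely many oracle calls, and we have not determined when one representation serves on all of $\mathbb R^n$. The example of Theorem 5.3 relies on cutoff functions. We do not know whether a convex maximum of finitely many polynomials always has a differentiable convex representation on bounded sets when Assumption 3 fails.
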